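# How many heads does attention need? A rate–distortion law for the single-location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many attention heads are needed to retrieve one relevant token from a context of length $L$, in the multi-feature single-location model of Sagitova, Duranthon and Zdeborová. We show that the heads of Bayes-softmax attention act as a lossy code for the relevant token. The longest context that $H$ heads can handle is given by a formula in Shannon's distortion–rate function, and the error jumps from 0 to 1 at that length. The formula is exact for Gaussian priors, where it becomes reverse water-filling over the features. For arbitrary product priors it is exact when its slope is at least 3, and it is always accurate to 0.32 nats per feature. Bayes-optimality at all context lengths sets in when $\log H$ reaches the mutual information between the spike and the token. Finally, the normalization across heads is essential. With $F$ centered Gaussian features it allows contexts of length $e^{\Theta(F)}$, whereas any number of softmax-1 heads fails once $\log L\gg\sqrt F$.

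## I. Introduction

The number of heads is a basic design choice in a transformer, and theory says little about it. Trained models contain heads that are indispensable and many others that can be pruned [2]. How does the number that a task requires depend on the data and on the length of the context?

Single-location regression [3] is a natural setting for this question. With one hidden direction, one softmax head is Bayes-optimal [4]. Sagitova, Duranthon and Zdeborová [1] let the signal be a random combination of $F$ features. They proposed the Bayes-softmax, which normalizes all heads jointly, and showed that it attains the Bayes risk with one head for each point in the support of the prior. This count is infinite for a continuous prior. Their experiments at $F=4$ nevertheless suggested that few heads suffice and that there is no curse of dimensionality. That work and its sequel on sample complexity [5] keep $F$, $H$ and $L$ bounded, and give no lower bound on the number of Bayes-softmax heads. Lower bounds on head counts are known for other tasks, such as nearest-neighbor search [6] and Boolean functions [7].

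Here we let the number of features grow and study the whole trade-off between heads and context length. Adding heads has two opposite effects. The best key approximates the relevant token more closely, as in vector quantization. Each head also gives every irrelevant token one more chance to obtain a high score. The balance of the two gives a coding theorem for attention.

Our constructions use random coding [8] and soft covering [10, 11]. The main work is the converse, which must hold for arbitrary keys and biases, including strongly correlated heads that make their mistakes on the same tokens. The closest mathematical results concern the approximation of convex sets by polytopes in Gaussian space [12] and of Gaussian mixtures by finite mixtures [13]. In particular, [12] shows that a ball requires $e^{\Theta(\sqrt F)}$ half-spaces, a scale that reappears below. Exponentially many competing patterns also appear in dense associative memories [14].

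The contributions are the following.

- (i) We prove the rate–distortion law, with a strong converse (Theorems III.1 and III.2). An example shows that its correction term cannot be removed for all priors (Proposition III.5).
- (ii) For every product prior we find the exact exponent of the number of heads needed for Bayes-optimality (Theorem III.3). We also exhibit a curse of dimensionality at fixed $L$, with its sharp constant (Theorem III.4).
- (iii) We show that no number of softmax or softmax-1 heads can replace the joint normalization (Theorem IV.1).

**Notations.** Logarithms are natural, $|\cdot|$ is the Euclidean norm and $x_+=\max(x,0)$. We write $Z$ for a standard Gaussian vector and $\gamma$ for its law. Relative entropy is $\mathrm{KL}$ and mutual information is $I(X;V)$. The information density is $i(X;V)=\log\frac{dP_{XV}}{d(P_X\otimes P_V)}(X,V)$. A positive measure $M$, possibly of mass less than one, is *$T$-sub-Gaussian* if $\int e^{k\cdot x}M(dx)\le e^{T|k|^2/2}$ for all $k$.

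## II. Task and data model

### A. Sequences and priors

Let $L\ge2$ and $D\ge F$. Draw a uniform position $\epsilon\in\{1,\dots,L\}$ and a spike $\theta\sim P_\theta$ in $\mathbb R^F$, padded with zeros to lie in $\mathbb R^D$. The tokens are
$$X_\ell=\delta_{\ell,\epsilon}\,\theta+Z_\ell ,$$
with independent standard Gaussian $Z_\ell$. We consider two families of priors.

**Product priors.** The spike consists of $n$ independent blocks with a common law $P_0$ on $\mathbb R^d$, so $F=nd$. We assume only that $P_0$ has a finite second moment. Independent copies of the flipping spike of [1] are an example.

**Gaussian priors.** The spike is $\mathcal N(\bar\theta,\mathrm{Diag}(\nu_1,\dots,\nu_F))$, with $0\le\nu_f\le\bar\nu$ and $|\bar\theta|^2\le\bar\nu F$ for a constant $\bar\nu$. This includes the isotropic and non-isotropic Gaussians of [1].

### B. Retrieval with attention

An attention layer assigns weights $a_1,\dots,a_L$ to the tokens. Its risk is
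$$\mathbb E\sum_{\ell=1}^L(\delta_{\ell,\epsilon}-a_\ell)^2 .\tag{1}$$
This is the reparametrized loss of [1], that is, the error of the output $\sum_\ell a_\ell X_\ell$ in the limit of infinite embedding dimension. The last $D-F$ coordinates represent the components of the keys orthogonal to the features.

The Bayes-softmax (B-softmax) with keys $k_h\in\mathbb R^D$ and biases $b_h$ is
$$a_\ell=\frac{g(X_\ell)}{\sum_{\ell'}g(X_{\ell'})},\qquad g(x)=\sum_{h=1}^He^{k_h\cdot x+b_h}.\tag{2}$$
We call $g$ an *$H$-head score*. Let $\mathcal E(H,L)$ be the infimum of its risk over $D$, the keys and the biases. This quantity is at most 1. It is nonincreasing in $H$, because a head can be split into copies. Let $\mathcal E_{\rm Bayes}(L)$ be the infimum of (1) over all measurable weights.

## III. The number of heads

Consider a product prior. Let $Y=\theta_0+Z\in\mathbb R^d$, with $\theta_0\sim P_0$, be one block of the relevant token. Its distortion–rate function is
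$$\mathcal D(R)=\inf\{\mathbb E|Y-V|^2:\ I(Y;V)\le R\}.$$
Define
$$C(\beta)=\sup_{0\le R\le\beta}\left\{\frac{\mathbb E|Y|^2-\mathcal D(R)}{2}-R\right\}.\tag{3}$$
The first term is the score per block that the best of $e^{nR}$ heads gives to the relevant token. The second is the price of their false alarms.

The function $C$ is concave and nondecreasing. Let $\lambda(\beta)\ge0$ be its left derivative. Put
$$\kappa(\lambda)=\tfrac12(\sigma^2-1-\log\sigma^2),\qquad \sigma^2=\min\{1,(1+\lambda)/4\}.\tag{4}$$
Thus $\kappa(\lambda)=0$ for $\lambda\ge3$, and $\kappa(\lambda)<0.32$ for all $\lambda\ge0$.

**Theorem III.1 (Rate–distortion law).** *Take any product prior. Let $n\to\infty$ with $n^{-1}\log L\to\alpha>0$ and $n^{-1}\log H\to\beta>0$.*

- *(a) If $\alpha<C(\beta)$, then $\mathcal E(H,L)\to0$.*
- *(b) If $\alpha>C(\beta)+d\,\kappa(\lambda(\beta))$, then $\mathcal E(H,L)\to1$. In particular, $C(\beta)$ is the exact threshold whenever $\lambda(\beta)\ge3$.*
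- *(c) If $P_0$ is the convolution of an arbitrary law with $\mathcal N(0,3I_d)$, then $C(\beta)$ is the exact threshold for every $\beta$.*

All proofs are in Appendix A. In the failing phase, the expected weight on the relevant token tends to zero uniformly over the parameters. The converse therefore applies to every training algorithm. It follows from a finite-size inequality that holds for arbitrary priors, without product structure (Proposition A.4).

The condition $\lambda(\beta)\ge3$ holds at strong signal. Fix $P_0$ and a rate $\beta$ at which the distortion–rate function of $\theta_0$ is positive. After multiplying the spike by $\sqrt\nu$, the condition holds for all sufficiently large finite $\nu$.

**Sequential use of the features.** For Gaussian priors the law is exact at every signal strength and every number of heads. For $\lambda\ge0$ set
$$R(\lambda)=\frac12\sum_f\Big(\log\frac{1+\nu_f}{1+\lambda}\Big)_+,\qquad c(\lambda)=\frac{|\bar\theta|^2}2+\frac12\sum_f(\nu_f-\lambda)_+-R(\lambda).$$

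**Theorem III.2 (Water-filling).** *Take Gaussian priors with $F\to\infty$ and any sequences $H,L$. Let $\lambda_H$ be the smallest $\lambda\ge0$ with $R(\lambda)\le\log H$. Then*
$$\mathcal E(H,L)\to\begin{cases}0&\text{if }(\log L-c(\lambda_H))/\sqrt F\to-\infty,\\ 1&\text{if }(\log L-c(\lambda_H))/\sqrt F\to+\infty.\end{cases}$$

The threshold is attained by keys drawn from $\mathcal N(\bar\theta,\mathrm{Diag}((\nu_f-\lambda)_+))$, with $\lambda$ slightly above $\lambda_H$. A single head uses only the mean. As $H$ grows, the level $\lambda_H$ falls, and the heads spread along the features in decreasing order of variance. This is the order observed along training time in [1] and along sample size in [5]. Here it arises from the head budget alone, as in the splitting transitions of optimal quantizers [17].

For the centered isotropic prior, with $\log H=\beta F$, the threshold is
$$\frac{\log L}{F}=\frac{1+\nu}{2}\,(1-e^{-2\beta})-\beta\qquad\text{for }\beta\le\tfrac12\log(1+\nu),\tag{5}$$
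and it is constant for larger $\beta$.

**Bayes-optimality and redundancy.** For a product prior, let $I_*=I(\theta_0;Y)$.

**Theorem III.3 (Number of heads for Bayes-optimality).** *For every product prior, if $n^{-1}\log H\to\beta$, then*
$$\sup_{L\ge2}\big[\mathcal E(H,L)-\mathcal E_{\rm Bayes}(L)\big]\to\begin{cases}1&\text{if }\beta<I_*,\\0&\text{if }\beta>I_*.\end{cases}$$
*For $\beta>I_*$, one choice of heads works for all $L$ simultaneously.*

The right number of heads is thus $e^{nI_*}$ to exponential order. For a nondegenerate prior with finite support, this is exponentially smaller than the size of the support. Heads beyond this rate are redundant. Below it, there are context lengths at which the Bayes estimator is almost perfect and the B-softmax retrieves nothing.

**Short contexts.** The dimension matters even in the bounded-$L$ regime of [1]. We take the signal strength at which the Bayes risk stays nontrivial as $F$ grows.

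**Theorem III.4 (Curse of dimensionality at fixed length).** *Fix $L\ge2$ and $s>0$, and let $\theta\sim\mathcal N(0,sF^{-1/2}I_F)$. Suppose $\log H/\sqrt F\to\beta$. The excess risk $\mathcal E(H,L)-\mathcal E_{\rm Bayes}(L)$ tends to zero if $\beta>s/2$. It has a positive lower limit if $\beta<s/2$.*

**The remaining range.** Some hypothesis is needed for exactness in Theorem III.1.

**Proposition III.5 (The correction is not always zero).** *There are a prior $P_0$ on $\mathbb R$ with four atoms, a rate $\beta>0$ and an $\alpha>C(\beta)$ for which $\mathcal E(\lceil e^{n\beta}\rceil,\lceil e^{n\alpha}\rceil)\to0$.*

## IV. Normalization across heads

We now consider heads that are normalized separately:
$$a_\ell=\sum_{h=1}^Hv_h\,\frac{e^{k_h\cdot X_\ell}}{e^{b_h}+\sum_{\ell'}e^{k_h\cdot X_{\ell'}}},\qquad v_h\ge0,\quad b_h\in[-\infty,\infty).\tag{6}$$
This class contains the softmax, the softmax-1 [18], and the softmax-v of [1] with nonnegative values. In [1], the softmax-1 reaches zero error at infinite signal, and its gap to the B-softmax is observed numerically. The next theorem shows that this gap can be as large as possible.

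**Theorem IV.1 (Limit of separate normalization).** *There is an absolute constant $c_0$ such that, for every centered Gaussian prior and all $F,H,L$, every layer (6) has risk at least*
$$1-c_0\exp\Big(-\frac{\log L}{12(1+\bar\nu)\sqrt F}\Big).$$
*Conversely, take the prior $\mathcal N(0,\nu I_F)$ with $\nu>0$ fixed. If $\log L=o(\sqrt F)$, then softmax-1 with sufficiently many heads has risk tending to zero.*

Consider this isotropic prior with $\sqrt F\ll\log L\ll F$. By Theorem III.2, a B-softmax with polynomially many heads in $L$ has vanishing risk. Every layer (6), however many heads it has, asymptotically does no better than the zero output.

## V. Conclusion and limitations

In the single-location model, the number of heads plays the role of the size of a code. This identifies the longest context for a given head budget, the order in which features become worth representing, and the point at which further heads are redundant.

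Our results concern the best parameters. We do not prove that SGD finds them. For general priors with $\lambda(\beta)<3$ we determine the threshold only within the gap (4), and Proposition III.5 shows that a universally exact formula must differ from (3). As in [1], there is one layer and the queries do not depend on the input. Theorem IV.1 does not cover value weights of both signs.

## References

1. M. Sagitova, O. Duranthon, L. Zdeborová, *Specialization of softmax attention heads: insights from the high-dimensional single-location model*, arXiv:2603.03993.
2. P. Michel, O. Levy, G. Neubig, *Are sixteen heads really better than one?*, NeurIPS (2019).
3. P. Marion, R. Berthier, G. Biau, C. Boyer, *Attention layers provably solve single-location regression*, ICLR (2025).
4. O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová, *Statistical advantage of softmax attention: insights from single-location regression*, arXiv:2509.21936.
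5. L. Catteau, O. Duranthon, L. Zdeborová, *Attention head specialization: phase transitions in sample complexity*, arXiv:2611.26228.
6. N. Amsel, G. Yehudai, J. Bruna, *On the benefits of rank in attention layers*, arXiv:2407.16153.
7. R. Rajaraman, R. Sundaram, A. Tesfaye, *The head complexity of Boolean functions in single-layer attention*, arXiv:2609.04046.
8. T. Cover, J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006), Ch. 10.
9. I. Csiszár, *On an extremum problem of information theory*, Studia Sci. Math. Hungar. 9 (1974).
10. A. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inf. Theory 21 (1975).
11. T. S. Han, S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inf. Theory 39 (1993).
12. A. De, S. Nadimpalli, R. Servedio, *Gaussian approximation of convex sets by intersections of halfspaces*, arXiv:2311.08575.
13. Y. Ma, Y. Wu, P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913.
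14. C. Lucibello, M. Mézard, *Exponential capacity of dense associative memories*, Phys. Rev. Lett. 132 (2024).
15. D. Haussler, M. Opper, *Mutual information, metric entropy and cumulative relative entropy risk*, Ann. Statist. 25 (1997).
16. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).
17. K. Rose, *A mapping approach to rate-distortion computation and analysis*, IEEE Trans. Inf. Theory 40 (1994).
18. P. Kaul, C. Ma, I. Elezi, J. Deng, *From attention to activation: unravelling the enigmas of large language models* (2024).

## Appendix A: Proofs

Let $X=\theta+Z\in\mathbb R^F$ be the feature part of the relevant token, and let $P$ be its law. We write $s_h(x)=k_h\cdot x+b_h$ and always set $T=1+\lambda$. The risk is at least $1-2\mathbb Ea_\epsilon$. For the B-softmax it is at most $2(1-\mathbb Ea_\epsilon)$.

### 1. Random heads

**Lemma A.1 (Heads from a code).** *For any random vector $V\in\mathbb R^F$ coupled with $X$, any $u\in\mathbb R$ and any $j\ge0$,*
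$$\tfrac12\mathcal E(H,L)\le\mathbb P\big(V\cdot X-\tfrac12|V|^2<u\ \text{ or }\ i(X;V)>j\big)+e^{-He^{-j}}+LHe^{-u}.$$

*Proof.* Draw the keys independently from the law of $V$, and put $b_h=-|k_h|^2/2$. Call $(x,v)$ good if $v\cdot x-|v|^2/2\ge u$ and $i(x;v)\le j$. Let $q(x)=\mathbb P((X,V)\text{ is good}\mid X=x)$.

By a change of measure, each key is good for $x$ with probability at least $e^{-j}q(x)$. The probability that none is good is at most
$$(1-e^{-j}q(x))^H\le1-q(x)+e^{-He^{-j}}.$$
If one is good for the relevant token, then $1-a_\epsilon\le e^{-u}\sum_{\ell\ne\epsilon}g(X_\ell)$. Since $\mathbb Eg(Z)=H$, averaging proves the bound. ∎

### 2. The finite-size converse

**Lemma A.2 (Reduction to one token).** *If an $H$-head B-softmax has $\mathbb Ea_\epsilon\ge\delta>0$, then there is an $H$-head score $g$ on $\mathbb R^F$ with*
$$P(g\ge1)\ge\frac\delta4,\qquad\int\min(1,g)\,d\gamma\le\frac{256}{\delta^2L}.\tag{7}$$

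*Proof.* Put $N=16/\delta$. If $L-1\le N$, take $g\equiv1$. Otherwise, rescale the given score on $\mathbb R^D$ so that $(L-1)\mathbb E\min(1,g(Z))=N$. This leaves the weights unchanged.

The sum $\sum_{\ell\ne\epsilon}\min(1,g(X_\ell))$ has mean $N$ and variance at most $N$. It is therefore at least $N/2$, except with probability $4/N$. Hence $\delta\le\mathbb P(g(X_\epsilon)\ge1)+4/N+2/N$, so $\mathbb P(g(X_\epsilon)\ge1)\ge\delta/2$. Also $\mathbb E\min(1,g(Z))\le32/(\delta L)$.

The last $D-F$ coordinates of either kind of token form an independent standard Gaussian vector $W$. The score $g(\cdot,W)$ satisfies the first inequality of (7) with probability at least $\delta/4$. By Markov's inequality, it violates the second with probability at most $\delta/8$. Some value of $W$ therefore gives both. ∎

**Lemma A.3 (Log-concave gates).** *Let $M=M_0*\gamma$, where $M_0$ is $\lambda$-sub-Gaussian. In any dimension, every $H$-head score satisfies*
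$$\int\frac g{1+g}\,dM\le H^{\lambda/T}\Big(\int\frac g{1+g}\,d\gamma\Big)^{1/T}.$$

*Proof.* Write $g/(1+g)=\sum_h\pi_h$ with $\pi_h=e^{s_h}/(1+g)$. Each $\pi_h$ is log-concave and at most 1. Fix $h$ and let $\psi(y)=-\log\mathbb E\pi_h(y+Z)\ge0$.

Convolutions of log-concave functions are log-concave [16], so $\psi$ is convex. Its Hessian is the identity minus a covariance matrix, so $\nabla\psi$ is 1-Lipschitz. With $z=\nabla\psi(0)$, the standard inequalities for such functions give
$$\psi(y)\ge\psi(0)+z\cdot y+\tfrac12|\nabla\psi(y)-z|^2,\qquad\psi(y)\ge\tfrac12|\nabla\psi(y)|^2 .$$
The second uses $\psi(y-\nabla\psi(y))\ge0$. Average them with weights $1/T$ and $\lambda/T$, and minimize over the value of $\nabla\psi(y)$:
$$\psi(y)\ge\frac{\psi(0)+z\cdot y}T+\frac{\lambda|z|^2}{2T^2}.$$
Sub-Gaussianity of $M_0$ cancels the last term exactly, so
$$\int\pi_h\,dM=\int e^{-\psi}dM_0\le e^{-\psi(0)/T}=\Big(\int\pi_h\,d\gamma\Big)^{1/T}.$$
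Sum over $h$ and apply Hölder's inequality. ∎

**Proposition A.4 (Converse for an arbitrary prior).** *Suppose an $H$-head B-softmax has $\mathbb Ea_\epsilon\ge\delta>0$. Let $\lambda\ge0$, let $M$ be $T$-sub-Gaussian with $P\ll M$, and let $t$ satisfy $P(\log\frac{dP}{dM}>t)\le\delta/8$. Put*
$$\tau=t+\log(8/\delta),\qquad B=T\tau+\lambda\log(2H),\qquad K=T(\tau+\log(2H)).$$

- *(a) We have $\log L\le B+F\kappa(\lambda)+2\sqrt{2K+F}+2\log(256/\delta)$.*
- *(b) If $M=M_0*\gamma$ for a positive measure $M_0$, then $\log L\le B+\log(512/\delta^2)$.*

*Proof.* Take $g$ from Lemma A.2. Let $P'$ be $P$ conditioned on $\{g\ge1,\ \log\frac{dP}{dM}\le t\}$, an event of probability at least $\delta/8$. Then $P'\le e^\tau M$, and in particular
$$\int e^{k\cdot x}dP'\le e^{\tau+T|k|^2/2}\quad\text{for all }k.\tag{8}$$

For (b), note that $M_0$ is $\lambda$-sub-Gaussian and that $\int\frac g{1+g}dM\ge e^{-\tau}/2$. Lemma A.3 gives $\int\min(1,g)\,d\gamma\ge e^{-B}/2$. Compare with (7).

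For (a), we replace the heads by the centroids of the tokens they serve, and use a truncated second moment. Overlaps are controlled through Hellinger affinities, as in the information bounds of [15].

*Step 1: centroids.* Define
$$p_h=\int\frac{e^{s_h}}g\,dP',\qquad dP_h=\frac{e^{s_h}}{p_h\,g}\,dP',\qquad m_h=\int x\,dP_h .$$
Put $e_h=|m_h|^2/2$ and $d_h=\mathrm{KL}(P_h\|P')\le\log(1/p_h)$. Since $g\ge1$ holds $P'$-almost surely and $s_h$ is affine,
$$s_h(m_h)\ge\int\log(e^{s_h}/g)\,dP_h=d_h+\log p_h.\tag{9}$$

Apply (8) at $k=m_h/T$ in two ways. The entropy inequality $k\cdot m_h\le d_h+\log\int e^{k\cdot x}dP'$ gives $e_h\le T(\tau+d_h)$. Jensen's inequality, applied to each term of $P'=\sum_jp_jP_j$, gives
$$\sum_jp_j\exp\Big(\frac{e_j}T-\frac{|m_j-m_h|^2}{2T}\Big)\le e^\tau.\tag{10}$$
Let $S=\{h:p_h\ge1/(2H)\}$. Then $\sum_{h\in S}p_h\ge1/2$, and
$$e_h\le K,\qquad e_h-d_h\le B\qquad(h\in S).\tag{11}$$

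*Step 2: a minorant of $g$.* Let $q_h$ be the density of $\mathcal N(m_h,\sigma^2I_F)$ with respect to $\gamma$, with $\sigma$ as in (4). Under this Gaussian, $\log q_h$ has mean $e_h+F\kappa(\lambda)$. For $h\in S$, its variance is
$$\sigma^2|m_h|^2+(1-\sigma^2)^2F/2\le2K+F.$$
Put $\Lambda=F\kappa(\lambda)+2\sqrt{2K+F}$ and $\Gamma=e^{B+\Lambda}$, and define
$$A_h=\{y:\ k_h\cdot(y-m_h)\ge0,\ \log q_h(y)\le e_h+\Lambda\},\qquad W=\sum_{h\in S}p_hq_h\mathbf 1_{A_h}.$$
Symmetry and Chebyshev's inequality give $\int_{A_h}q_h\,d\gamma\ge\frac12-\frac14$. Thus $\int W\,d\gamma\ge1/8$.

On $A_h$, (11) and (9) give $p_hq_h\le\Gamma p_he^{d_h}\le\Gamma e^{s_h}$. Therefore $W\le\Gamma g$ everywhere.

*Step 3: second moment.* On $A_h\cap A_j$ we have $q_hq_j\le e^{\Lambda+(e_h+e_j)/2}\sqrt{q_hq_j}$. Because $4\sigma^2\le T$,
$$\int\sqrt{q_hq_j}\,d\gamma=e^{-|m_h-m_j|^2/(8\sigma^2)}\le e^{-|m_h-m_j|^2/(2T)}.$$
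Use $e^{(e_h+e_j)/2}\le(e^{e_h}+e^{e_j})/2$ and symmetry in $h,j$, followed by (11) and (10):
$$\int W^2d\gamma\le e^\Lambda\sum_{h,j\in S}p_hp_j\,e^{e_j-|m_h-m_j|^2/(2T)}\le e^{\Lambda+\lambda K/T+\tau}=\Gamma.$$
Finally, apply $\min(1,x)\ge x-x^2$ to $x=W/(16\Gamma)\le g$:
$$\int\min(1,g)\,d\gamma\ge\frac1{128\Gamma}-\frac1{256\Gamma}=\frac1{256\Gamma}.$$
Together with (7), this proves (a). ∎

### 3. The rate–distortion law

For square-integrable $V$ coupled with $Y$ and with $I(Y;V)<\infty$, let
$$J(V)=\mathbb E\big[V\cdot Y-\tfrac12|V|^2\big]-I(Y;V).$$
Then $C(\beta)=\sup\{J(V):I(Y;V)\le\beta\}$. Mutual information is convex in the conditional law of $V$, so $C$ is concave. With $C_\infty=\mathrm{KL}(P_Y\|\gamma)$, we also have
$$J(V)=C_\infty-\mathbb E\,\mathrm{KL}\big(P_{Y|V}\,\|\,\mathcal N(V,I_d)\big).\tag{12}$$
Taking $V=\theta_0$ shows that $C(\beta)=C_\infty$ for $\beta\ge I_*$.

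Let $\Psi_\lambda=\sup_V[J(V)-\lambda I(Y;V)]$. For every $\lambda\ge0$ we have $C(\beta)\le\Psi_\lambda+\lambda\beta$. By concavity, equality holds at $\lambda=\lambda(\beta)$. The next lemma is a form of Csiszár's duality [9].

**Lemma A.5 (Dual measure).** *For each $\lambda\ge0$ there is a $T$-sub-Gaussian measure $M$ on $\mathbb R^d$ such that $\log\frac{dP_Y}{dM}(Y)$ is integrable with mean at most $\Psi_\lambda/T$.*

*Proof.* For a sub-probability measure $\mu$, put $w_\mu(y)=\int e^{-|y-v|^2/(2T)}\mu(dv)\le1$. By Fatou's lemma, $\mathbb E\log w_\mu(Y)$ is upper semicontinuous on the vaguely compact set of such measures. It is finite at $\delta_0$. Hence it has a maximizer $\mu$, necessarily of mass one.

Differentiating toward $\delta_v$, by monotone convergence, gives $\mathbb E[e^{-|Y-v|^2/(2T)}/w_\mu(Y)]\le1$ for every $v$. This says that
$$dM=e^{-|y|^2/(2T)}\,w_\mu(y)^{-1}\,dP_Y$$
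is $T$-sub-Gaussian.

Given $Y$, draw $V$ from the law proportional to $e^{-|Y-v|^2/(2T)}\mu(dv)$. Then
$$I(Y;V)\le\mathbb E\,\mathrm{KL}(P_{V|Y}\|\mu)=-\frac{\mathbb E|Y-V|^2}{2T}-\mathbb E\log w_\mu(Y).$$
Consequently $T\,\mathbb E\log\frac{dP_Y}{dM}=\frac12\mathbb E|Y|^2+T\,\mathbb E\log w_\mu(Y)\le J(V)-\lambda I(Y;V)$. ∎

*Proof of Theorem III.1.* (a) By continuity of $C$ at $\beta>0$, choose $V$ with $R=I(Y;V)<\beta$ and $J(V)>\alpha$. Apply Lemma A.1 to $n$ independent copies of $(Y,V)$. Use $\lceil e^{n(R+2\eta)}\rceil$ heads, $j=n(R+\eta)$ and $u=n(J(V)+R-\eta)$. For small $\eta>0$ this uses at most $H$ heads. The first term vanishes by the law of large numbers, and the other two vanish by the choice of exponents.

(b) Suppose $\mathbb Ea_\epsilon\ge\delta$ along a subsequence. Take $\lambda=\lambda(\beta)$ and $M$ from Lemma A.5. By the law of large numbers, Proposition A.4(a) applies to $M^{\otimes n}$ with $t=n(\Psi_\lambda/T+\eta)$, for any $\eta>0$. Here $K=O(n)$. Letting $n\to\infty$ and then $\eta\to0$ gives
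$$\alpha\le\Psi_\lambda+\lambda\beta+d\kappa(\lambda)=C(\beta)+d\kappa(\lambda).$$

(c) We first prove a bound for every $P_0$. Suppose again that $\mathbb Ea_\epsilon\ge\delta$ along a subsequence. Proposition A.4(b), with $M=\mathcal N(0,TI_F)$, gives
$$\alpha\le\lambda\beta+T\,\mathrm{KL}\big(P_Y\|\mathcal N(0,TI_d)\big)=C_\infty-\lambda(I_*-\beta)+\tfrac d2(T\log T-T+1).$$
The equality uses that $Y$ has differential entropy $I_*+\frac d2\log(2\pi e)$. Choosing $T=T_\beta:=e^{2(I_*-\beta)_+/d}$ yields
$$\alpha\le\bar C(\beta):=C_\infty-\tfrac d2(T_\beta-1-\log T_\beta).\tag{13}$$

Now take the prior in (c), and let $\beta\ge\beta_3:=I_*-\frac d2\log4$. Since $T_\beta\le4$, we can write $Y=V+\sqrt{T_\beta}\,Z$ with $V$ independent of $Z$. Then $I(Y;V)=\min(\beta,I_*)$, and (12) gives $J(V)=\bar C(\beta)$. By (a) and (13), the threshold is $C=\bar C$ on this range. The right derivative of $\bar C$ at $\beta_3$ is 3. Concavity gives $\lambda(\beta)\ge3$ for $0<\beta<\beta_3$, where (b) applies. ∎

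We also justify the statement about strong signals. Let $\mathcal D_0$ be the distortion–rate function of $\theta_0$, and take $Y=\sqrt\nu\,\theta_0+Z$. Data processing and the triangle inequality give $|\sqrt{\mathcal D}-\sqrt{\nu\mathcal D_0}|\le\sqrt d$. Hence
$$\lambda(\beta)\ge C(\beta+1)-C(\beta)\ge\tfrac\nu2\big(\mathcal D_0(\beta)-\mathcal D_0(\beta+1)\big)-O(\sqrt\nu).$$
The function $\mathcal D_0$ is convex and tends to zero, so the difference is positive whenever $\mathcal D_0(\beta)>0$.

### 4. Gaussian priors

*Proof of Theorem III.2.* For the converse, take $\lambda=\lambda_H\le\bar\nu$ and $u_f=(\lambda-\nu_f)_+$. Define
$$M=\bigotimes_fe^{-u_f\bar\theta_f^2/(2T^2)}\,\mathcal N\big(u_f\bar\theta_f/T,\ T-u_f\big).$$
The log-Laplace transform of factor $f$ is $Tk^2/2-u_f(k-\bar\theta_f/T)^2/2$, so $M$ is $T$-sub-Gaussian. Its variances are at least 1, so it is a convolution with $\gamma$. A direct computation gives
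$$T\,\mathbb E\log\frac{dP}{dM}(X)=\frac{|\bar\theta|^2}2+\frac12\sum_f(\nu_f-\lambda)_+-TR(\lambda)=c(\lambda)-\lambda\log H.$$
The last step uses that either $\lambda=0$ or $R(\lambda)=\log H$. The variable $\log\frac{dP}{dM}(X)$ is a sum of independent quadratic functions of Gaussians, with total variance $O(F)$. If $\mathbb Ea_\epsilon\ge\delta$, Chebyshev's inequality and Proposition A.4(b) give $\log L\le c(\lambda_H)+O_{\delta,\bar\nu}(\sqrt F)$.

For achievability, put $w=(c(\lambda_H)-\log L)/(2\bar\nu+4)$, so that $w/\sqrt F\to\infty$. We have $c'(\lambda)=\lambda R'(\lambda)$ almost everywhere. Thus lowering $R$ by $2w$ lowers $c$ by at most $2\bar\nu w$.

If $R(\lambda_H)\le2w$, it follows that $|\bar\theta|^2/2=c(\bar\nu)\ge\log L+4w$. Take the single head $g(x)=e^{\bar\theta\cdot x-|\bar\theta|^2/2}$. It has $\mathbb Eg(Z)=1$ and $\log g(X)=|\bar\theta|^2/2+O_{\mathbb P}(\sqrt F)$, so its risk vanishes.

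Otherwise choose $\lambda$ with $R(\lambda)=R(\lambda_H)-2w$. Write $\theta$ as the sum of $V\sim\mathcal N(\bar\theta,\mathrm{Diag}((\nu_f-\lambda)_+))$ and an independent centered Gaussian. The variables $i(X;V)$ and $V\cdot X-|V|^2/2$ have means $R(\lambda)$ and $c(\lambda)+R(\lambda)$, and variances $O(F)$. Apply Lemma A.1 with $\lfloor e^{R(\lambda_H)}\rfloor$ heads, $j=R(\lambda)+w$ and $u=c(\lambda)+R(\lambda)-w$. The first two terms vanish, and the third is at most $e^{-w}$. ∎

### 5. Bayes-optimality

Let $r=dP/d\gamma$, regarded as a function of the first $F$ coordinates. The posterior weights are $a_\ell^*=r(X_\ell)/\sum_{\ell'}r(X_{\ell'})$, and the excess risk is $\mathbb E|a-a^*|^2$. The sequence has density $L^{-1}\sum_\ell r(X_\ell)$ with respect to $\gamma^{\otimes L}$. For the B-softmax, the triangle inequality therefore gives
$$\mathbb E|a-a^*|^2\le\mathbb E\sum_\ell|a_\ell-a^*_\ell|=\frac1L\int\sum_\ell\Big|r(x_\ell)-a_\ell\sum_{\ell'}r(x_{\ell'})\Big|\,d\gamma^{\otimes L}\le2\|g-r\|_{L^1(\gamma)}.$$

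We now use soft covering [10, 11]. Draw independent $\theta_h\sim P_\theta$, and set
$$g(x)=\frac1H\sum_he^{\theta_h\cdot x-|\theta_h|^2/2}=\frac{r(x)}H\sum_he^{i(\theta_h;x)}.$$
The terms with $i>j$ contribute at most $2\mathbb P(i(\theta;X)>j)$ to $\mathbb E\|g-r\|_{L^1(\gamma)}$. The remaining part has variance at most $r(x)^2e^j/H$ at each $x$. Hence one choice of heads has, for all $L$,
$$\text{excess risk}\le4\,\mathbb P(i(\theta;X)>j)+2\sqrt{e^j/H}.\tag{14}$$

*Proof of Theorem III.3.* If $\beta>I_*$, use (14) with $j=n(\beta+I_*)/2$. If $\beta<I_*$, then $0\le\bar C(\beta)<C_\infty$. Take $L=\lceil e^{n\alpha}\rceil$ with $\alpha$ strictly between these two values. By (13), $\mathcal E(H,L)\to1$. By Theorem III.1(a) at a rate above $I_*$, $\mathcal E_{\rm Bayes}(L)\to0$. ∎

*Proof of Theorem III.4.* Put $\nu=s/\sqrt F$. The variable $i(\theta;X)$ has mean $\frac F2\log(1+\nu)\sim s\sqrt F/2$ and variance $F\nu/(1+\nu)=O(\sqrt F)$. So (14) proves the claim for $\beta>s/2$.

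Conversely, suppose the excess risk of some $H$-head scores tends to zero along a subsequence. Under $\gamma$, the central limit theorem gives
$$\log r=\frac{\nu|Z|^2}{2(1+\nu)}-\frac F2\log(1+\nu)\ \Rightarrow\ \log\rho\sim\mathcal N(-s^2/4,\ s^2/2),$$
where $Z\in\mathbb R^F$. Also $\int r^2d\gamma=(1-\nu^2)^{-F/2}$ stays bounded. Thus $\log r$ is tight under $P$ as well, and each $\log a^*_\ell$ is tight.

By symmetry we may condition on $\epsilon=1$. Since $a-a^*\to0$ in probability,
$$\log\frac gr(X_1)-\log\frac gr(X_2)=\log\frac{a_1a_2^*}{a_2a_1^*}\to0$$
in probability. The two tokens are independent. Fixing a suitable value of $X_1$ and rescaling $g$, we obtain $g/r\to1$ in $\gamma$-probability.

Apply Lemma A.3 in $\mathbb R^D$ to $g/u$, with $M_0=P_\theta$, $\lambda=\nu$ and $u>0$ fixed. We have $H^{\nu/(1+\nu)}\to e^{s\beta}$, and $r$ is uniformly integrable. In the limit,
$$\mathbb E\frac{\rho^2}{u+\rho}\le e^{s\beta}\,\mathbb E\frac\rho{u+\rho}.$$
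Multiply by $u$ and let $u\to\infty$. This gives $e^{s^2/2}\le e^{s\beta}$, so $\beta\ge s/2$. ∎

### 6. Separately normalized heads

*Proof of Theorem IV.1.* Condition on $\epsilon=1$. We may assume that the risk is at most 1. Then $\mathbb Ea_1^2\le4$ and $\mathbb Ea_2\le(L-1)^{-1/2}$.

Let $A(x)$ be the expectation of $a_1$ given that the feature part of $X_1$ is $x$. The weight of each head on token 1 is a logistic function of a linear form in $x$, with an independent random shift. A logistic function is a mixture of step functions. Hence
$$A(x)=\int\mathbf 1\{u\cdot x>t\}\,\mu(du,dt)$$
for a finite positive measure $\mu$ on unit vectors $u$ and thresholds $t\in[-\infty,\infty]$.

*Low thresholds.* For one head, put $w_\ell=e^{k\cdot X_\ell}$ and $q=w_2/(e^b+\sum_{\ell\ge2}w_\ell)$. By exchangeability, this head contributes at most $v\,\mathbb Eq$ to $\int A\,d\gamma$. On the event $\{w_1\le1\le w_2\}$, it contributes at least $vq/2$ to $a_2$.

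The event $w_1\le1$ has probability at least $1/2$ and is independent of the other tokens. Since $q$ is nondecreasing in $w_2$, we also have $\mathbb E[q\mathbf 1\{w_2\ge1\}]\ge\mathbb Eq/2$. Summing over the heads,
$$\int A\,d\gamma\le8\,\mathbb Ea_2\le\frac8{\sqrt{L-1}}.$$
Let $t_0=\sqrt{(\log L)/2}$, and let $\bar\Phi$ be the standard Gaussian tail. Since $\bar\Phi(t_0)$ is at least a constant times $e^{-3t_0^2/4}=L^{-3/8}$, we get $\mu(t\le t_0)=O(L^{-1/8})$.

*High thresholds.* Let $X'=\sqrt{1+\eta}\,X$ with $\eta=1/(2\sqrt F)$. The density of $X'$ with respect to $P$ has $L^2(P)$ norm $(1-\eta^2)^{-F/4}\le2$. By Cauchy–Schwarz, $\mathbb EA(X')\le4$.

The function $e^{z^2/2}\bar\Phi(z)$ is decreasing, and $u\cdot X$ has variance at most $1+\bar\nu$. For $t>t_0$ it follows that
$$\mathbb P(u\cdot X>t)\le\exp\Big(-\frac{\eta t_0^2}{3(1+\bar\nu)}\Big)\,\mathbb P(u\cdot X'>t).$$
Adding the two ranges,
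$$\mathbb Ea_1\le O(L^{-1/8})+4\exp\Big(-\frac{\log L}{12(1+\bar\nu)\sqrt F}\Big).$$
This proves the lower bound.

*Construction.* If $\log L=o(\sqrt F)$, choose $s>0$ with $s\sqrt F\to0$ and $sF/\log L\to\infty$. Take $D=F$ and $w(x)=\exp(s(|x|^2-(1+\nu)F)/2)$. Gaussian integration gives
$$\mathbb Ew(X)\to1,\qquad\mathbb Ew(X)^2\to1,\qquad L\,\mathbb Ew(Z)^2=Le^{-s\nu F+o(1)}\to0.$$
So the weights $a_\ell=w(X_\ell)$ have vanishing risk.

We have $w(x)=c\,\mathbb Ee^{k\cdot x}$, with $k\sim\mathcal N(0,sI_F)$ and a constant $c>0$. Once $4s(1+\nu)<1$, the averages $\frac cH\sum_he^{k_h\cdot x}$ over independent keys converge to $w$ in mean square under $P+\gamma$. Each such average is the increasing limit of (6) with $b_h=b\to\infty$ and $v_h=ce^b/H$. Dominated convergence finishes the proof. ∎

### 7. A prior that exceeds the formula

*Proof of Proposition III.5.* Choose $A$ so large that $m=\mathbb E[\,|A+Z|\mid|A+Z|\le1]$ exceeds $\mathbb E|Z|$. Then choose $c>0$ so small that $j=cm-\log\mathbb Ee^{c|Z|}>0$. Fix $\lambda,\eta>0$ with $\lambda\log2+T\eta<j$.

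For large $R$, put $\omega=e^{-(R-1)^2/(2T)}$. Let $P_0$ give mass $\omega/2$ to each of $\pm A$, and mass $(1-\omega)/2$ to each of $\pm R$. The symbols $o$ and $O$ refer to $R\to\infty$. Since $T>1$, the atoms $\pm R$ contribute $o(\omega)$ to the density of $Y$ on $[-1,1]$. Thus $p=\mathbb P(|Y|\le1)$ is of order $\omega$. Define
$$f(y)=\begin{cases}R|y|-R^2/2+T\log\frac{1-p}2,&|y|>1,\\ T\log p,&|y|\le1.\end{cases}$$

*The heads.* Let $U$ indicate which of the four intervals with endpoints $-1,0,1$ contains $Y$. Associate to the outer and inner intervals, respectively, the affine functions
$$s_u(y)=\pm Ry-\tfrac{R^2}2+\log\tfrac{1-p}2,\qquad s_u(y)=\pm cy+\log p-\log\mathbb Ee^{c|Z|},$$
with the sign of the interval. Then $\mathbb Ee^{\max_us_u(Z)}\le1$. Let $\alpha_0=\mathbb Es_U(Y)$, and let $\beta_0$ be the entropy of $U$. Direct substitution gives
$$\alpha_0-\lambda\beta_0=\mathbb Ef(Y)+p\,(j-\lambda\log2+o(1)).\tag{15}$$

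Fix $R$, $\beta>\beta_0$ and $0<\alpha<\alpha_0$. For each label sequence $(u_1,\dots,u_n)$ of probability at least $e^{-n\beta}$, use a head with exponent $n\sum_is_{u_i}(x_i)$. There are at most $e^{n\beta}$ such heads.

By the law of large numbers, with probability tending to one some head gives the relevant token an exponent above $n^2(2\alpha_0+\alpha)/3$. By Markov's inequality and a union bound over the tokens, with probability tending to one all exponents of all other tokens are below $n^2(\alpha_0+\alpha)/2$. This gap dominates $\log(LH)$, so the risk vanishes. By continuity of $C$, it remains to prove $C(\beta_0)<\alpha_0$.

*The formula.* The entropy inequality, applied conditionally on $V$, gives
$$\Psi_\lambda\le\mathbb Ef(Y)+T\eta p+T\log\sup_kN(k),\tag{16}$$
where $N(k)=\mathbb E\exp\big((kY-k^2/2-f(Y))/T-\eta\mathbf 1\{|Y|\le1\}\big)$. We have $N(k)=N_0(k)+N_1(k)+N_1(-k)$, with
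$$N_0(k)=e^{-\eta}\,\mathbb E\big[e^{(kY-k^2/2)/T}\,\big|\,|Y|\le1\big],\qquad N_1(k)=\mathbb E\big[e^{((Y-R)^2-(Y-k)^2)/(2T)}\,\big|\,Y>1\big].$$
We claim that $\sup_kN(k)\le1+o(\omega)$.

Put $b=\lambda/(2T^2)$ and $w=(1-\omega)/(1-p)\to1$. A symmetric law on $[-1,1]$ is 1-sub-Gaussian, so $N_0(k)\le e^{-\eta-bk^2}$. Integrated over the whole line, the atom $R$ would contribute $we^{-b(k-R)^2}$ to $N_1(k)$. On $y>1$, the other atoms have total density $O(\omega)e^{-(y-A)^2/2}$. Uniformly in $k$, they contribute at most
$$O(1)\int_1^\infty e^{(y^2-1-2R(y-1))/(2T)-(y-A)^2/2}\,dy=o(1),$$
by dominated convergence. Hence, for large $R$, $N(k)<1$ whenever $||k|-R|\ge1$. We also get $N_1(0)=o(1)$.

By symmetry, only $|k-R|\le1$ remains. There $N_1(-k)\le e^{-k^2/(2T)}N_1(0)=o(\omega)$. Moreover $N_1(R)=1$, and
$$N_0(R)=O(\omega)\,\mathbb E\big[e^{-R(1-Y)/T}\,\big|\,|Y|\le1\big]=o(\omega).$$
So $N(R)=1+o(\omega)$.

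The difference $N(k)-we^{-b(k-R)^2}$ has four parts: $N_0(k)$, $N_1(-k)$, the contribution of the other atoms to $N_1(k)$, and the omitted part $y\le1$ of the atom $R$. On $|k-R|\le1$, differentiation under the integral bounds the derivative of each by $\omega e^{O(R)}$. For the first two this follows from $e^{-k^2/(2T)}\le\omega$. For the last two, the differentiated integrand is at most $(1+|y-R|)e^{|y-R|}$, and it is integrated against the density above or the tail $y\le1$ of $\mathcal N(R,1)$. Therefore
$$N(k)\le N(R)+\omega e^{O(R)}|k-R|-w\big(1-e^{-b(k-R)^2}\big)\le1+o(\omega)+\omega^2e^{O(R)}=1+o(\omega).$$

This proves the claim. By (15), (16) and the choice of $\lambda$ and $\eta$, we obtain $C(\beta_0)\le\Psi_\lambda+\lambda\beta_0<\alpha_0$ for large $R$. ∎
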